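# Shadow prices from few demand queries in smooth markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding prices at which the demand for $n$ goods matches a given supply to within $\varepsilon$, when all that can be observed is aggregate demand at prices of our choosing. Cutting plane methods solve it with $O(n\log(1/\varepsilon))$ queries. We show that in smooth markets the dependence on $n$ can be made polylogarithmic. Suppose that demand is mixed logit, with price coefficient at most one and an arbitrary distribution of tastes. Suppose also that a clearing price lies within distance $R\ge1$ of an initial guess, and that demand is observed to inverse polynomial accuracy. Then a randomized algorithm needs only $O(R\log^4(nR/\varepsilon))$ queries. Similar bounds hold for independent Gaussian shocks and for logit choice among bundles of bounded size, even when the goods are complements.

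We also prove two lower bounds for mixed logit demand. At this accuracy of observation, the randomized query complexity is $\min\{n,R\}$ up to logarithmic factors. Every deterministic algorithm needs $\Omega(\min\{n^{1/4},\varepsilon^{-1/2}\})$ queries, even when $R=1$ and observations are exact. Random price experiments are therefore exponentially more efficient, in the worst case, than any deterministic rule for adjusting prices.

## 1 Introduction

Balancing a system by attaching a price to each of its parts is a basic device in logistics and economics. Suppose that $n\ge2$ goods are offered at prices $p\in\mathbb R^n$. Let $D(p)\in\mathbb R^n_+$ be the aggregate demand, normalized so that $\|D(p)\|_1\le1$, and let $q$ be the supply. Given $\varepsilon\in(0,1)$, our problem is to

$$\text{find } p \text{ such that } \|D(p)-q\|_1\le\varepsilon. \tag{1}$$

When the goods are facilities and the consumers populate a territory, $p$ is the vector of shadow prices that divides the territory in the proportions $q$.

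Carlsson, Carlsson and Devulapalli [6, Section 6.1] observed that, for the demand systems of [2], problem (1) can be solved without knowing anything about the consumers. Excess supply is the gradient of a convex function, so it can be passed directly to a cutting plane method. Each iteration makes one *demand query*: we name a price vector and observe the aggregate demand. The best cutting plane methods use a number of queries proportional to $n$. This looks unavoidable, since there are about $n^2$ unknown cross-price effects and a query returns only $n$ numbers.

We show that it can be avoided for the following class. Let $\mathcal B\subset\mathbb R^n$ be a known set of $N$ vectors that contains the unit vectors, and let $\mathcal K$ be the cone of nonnegative combinations of the matrices $bb^T$ with $b\in\mathcal B$. We call a continuously differentiable demand system *$(\beta,\mathcal B)$-regular* if its *substitution matrix* $L(p)=-\nabla D(p)$ satisfies, for all $p$ and $p'$,

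$$L(p)\in\mathcal K,\qquad L(p')\preceq e^{\beta\|p-p'\|_\infty}L(p). \tag{2}$$

Every mixed logit system with price coefficient at most one is regular, with $\beta=4$ and $N\le n^2$. We make no assumption on the conditioning of $L$.

Let $R$ bound the $\ell_\infty$ distance from an initial guess to a clearing price, and let $\rho=\max\{1,\beta R\}$. Our results are as follows.

- For a regular system observed to inverse polynomial accuracy, (1) can be solved with constant probability using $O(\rho\log^3(n\rho/\varepsilon)\log(N\rho/\varepsilon))$ queries (Theorem 3).
- For mixed logit demand observed with adversarial errors of size $\nu$, every randomized algorithm needs $\Omega(\min\{n,R/\log(n/\nu)\})$ queries (Theorem 6). The better of our method and a cutting plane method is therefore optimal up to logarithmic factors.
- For mixed logit demand observed exactly, with $R=1$, every deterministic algorithm needs $\Omega(\min\{n^{1/4},\varepsilon^{-1/2}\})$ queries (Theorem 8). At $\varepsilon=n^{-1/2}$, the comparison is between $O(\log^4n)$ randomized queries and $\Omega(n^{1/4})$ deterministic ones.

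Section 2 describes the models to which these results apply. Section 3 shows how to estimate $L(p)$ from few queries, and Section 4 uses the estimate to solve (1). Section 5 returns to the models, and Section 6 proves the lower bounds. Our bounds count queries. We have not optimized the constants, and we make no claim about practical running times.

### Related work

In econometrics, (1) is known as demand inversion. The standard method is the contraction mapping of Berry, Levinsohn and Pakes [4], and Li [13] treats the problem by convex minimization. Paes Leme and Wong [16] compute exact Walrasian prices for indivisible goods with $\tilde O(n^2)$ aggregate demand queries. To our knowledge, all earlier guarantees that use aggregate demand alone are polynomial in $n$, in $1/\varepsilon$, or in a condition number. Some structure is needed to do better, because general convex quadratics require $\Omega(n)$ gradient queries even with randomization [5]. In a related spirit, Saari and Simon [17] showed that universal price adjustment mechanisms need essentially the whole Jacobian.

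Our upper bound joins two existing techniques. The first is the box-constrained Newton method for matrix scaling [1, 7], which in our setting would require data on individual consumers. The second is the matrix-dictionary recovery of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [12], which approximates a matrix in $\mathcal K$ from matrix-vector products. Lemma 2 is a version of their result, and its use of random sketches and decreasing regularization follows their work; the sketching idea also appears in [18]. We give a short proof, using Frank–Wolfe steps [9], that tolerates the adversarial errors of a demand oracle.

The proof of Theorem 8 uses a resisting oracle in the tradition of [15]. The usual rotation argument is unavailable, because rotations do not preserve demand systems. We replace it with the vertex-rounding idea of Beck and Fiala [3].

### Notational conventions

A query is *$\nu$-accurate* if its answer is within $\ell_1$ distance $\nu$ of $D(p)$. The error may be adversarial. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ for the semidefinite order. For a symmetric matrix, $\|X\|_{2k}=(\operatorname{tr}X^{2k})^{1/2k}$. For a nonnegative vector, $|a|=\sum_ia_i$.

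## 2 Applications

We first describe several settings in which (1) arises.

**Mixed logit.** A consumer has utilities $v_i\in[-\infty,\infty)$, not all equal to $-\infty$, and a price coefficient $\alpha\in(0,1]$. She buys good $i$ with probability

$$s_i=\frac{e^{v_i-\alpha p_i}}{\sum_je^{v_j-\alpha p_j}},$$

and $D_i(p)=\mathbb E s_i$. The joint distribution of $(v,\alpha)$ is arbitrary and unknown. These models approximate general random utility models [14].

**Bundles.** A consumer chooses a bundle $y\in\mathbb Z^n_+$ with $|y|\le d$, with probability $s_y$ proportional to $e^{v_y-\alpha p^Ty}$. The values $v_y$ are arbitrary, so goods may be complements. We normalize by setting $D(p)=\mathbb E[y]/d$.

**Independent shocks.** A consumer buys the good that maximizes $v_i+\xi_i-p_i$. Here $v$ is an arbitrary random vector in $\mathbb R^n$, and the shocks $\xi_i$ are independent of $v$ and of each other. Standard normal shocks give a mixed probit model.

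**Territory division.** A population with density $f$ occupies a region, and a resident at $x$ obtains utility $u_i(x)$ from facility $i$. The optimal partition of [6] sends her to the facility that maximizes $u_i(x)-p_i$. In the smoothed version, she uses facility $i$ with probability proportional to $e^{(u_i(x)-p_i)/\theta}$. For logarithmic utilities this is the market area model of Huff [11]. A query computes the populations served by the $n$ facilities.

## 3 Estimating the substitution matrix

In this section we assume that $D$ is regular with $\beta=1$, which can be arranged by rescaling prices, and that queries are $\nu$-accurate with $0<\nu\le1$.

### 3.1 Computing products

**Lemma 1.** *For all $p$ and $x$ we have $x^TL(p)x\le2\|x\|_\infty^2$. After one query at $p$, each further query yields a product $L(p)x$ of our choice with Euclidean error at most $4\sqrt\nu\,\|x\|$.*

*Proof.* If $\|x\|_\infty\le1$, then (2) gives

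$$2\ge x^T\big(D(p)-D(p+tx)\big)=\int_0^tx^TL(p+sx)x\,ds\ge(1-e^{-t})\,x^TL(p)x.$$

Letting $t\to\infty$ proves the first claim, and in particular $L(p)\preceq2I$.

Now let $\|x\|=1$. For $0\le s\le1$, (2) gives $\|L(p+sx)-L(p)\|\le2(e^s-1)\le4s$. The observed value of $(D(p)-D(p+tx))/t$ therefore differs from $L(p)x$ by at most $2t+2\nu/t$. Take $t=\sqrt\nu$. ∎

### 3.2 Improving a rough estimate

Fix $p$ and $\tau>0$, and let $A=L(p)+\tau I$, so that $A\in\mathcal K$. Suppose that we know a matrix $M$ with $A\preceq M\preceq16A$. Define

$$B=M^{-1/2}AM^{-1/2},\qquad \mathcal X=\{M^{-1/2}YM^{-1/2}:Y\in\mathcal K,\ Y\preceq M\}.$$

The set $\mathcal X$ is known, compact and convex, and it contains the unknown matrix $B$. All its members lie between $0$ and $I$. Since $M\succeq\tau I$, Lemma 1 lets us compute $Bx$ with error at most $(4\sqrt\nu/\tau)\|x\|$.

> **Algorithm 1: Refine.**
>
> **Input:** $p$, $\tau$, a matrix $M$ with $A\preceq M\preceq16A$, and a failure probability $\delta$.
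>
> **Output:** A matrix $M'$ with $A\preceq M'\preceq2A$.
>
> Set $k=\lceil\log_2n\rceil$, $\gamma=2^{-16}/k$ and $X=0$. Set $m=\lceil C_0\log(N/\delta)\rceil$ for a large absolute constant $C_0$.
>
> **Repeat** $2^{21}k$ times:
>
> 1. Draw independent standard Gaussian vectors $g_1,\dots,g_m$.
> 2. By successive approximate products, compute $y_l\approx(X-B)^{k-1}g_l$ and $z_l\approx(X-B)^kg_l$ for each $l$.
> 3. Let $X'$ minimize $\hat F(Y)=\frac1m\sum_ly_l^TYz_l$ over $Y\in\mathcal X$.
> 4. Set $X:=(1-\gamma)X+\gamma X'$.
>
> **Return** $M'=M^{1/2}(X+I/32)M^{1/2}$.

**Lemma 2.** *Suppose that $4\sqrt\nu/\tau\le(2n)^{-20}$. Algorithm 1 makes $O(\log^2n\,\log(N/\delta))$ queries, and with probability at least $1-\delta$ its output satisfies $A\preceq M'\preceq2A$.*

*Proof.* The query count is immediate. It suffices to show that $\|X-B\|\le1/32$ at the end, since $B\succeq I/16$ then gives $B\preceq X+I/32\preceq2B$.

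Consider one iteration, and write

$$\Delta=X-B,\qquad a=\|\Delta\|_{2k},\qquad\Phi=a^{2k},\qquad F(Y)=\operatorname{tr}(\Delta^{2k-1}Y),\qquad\kappa=1/64.$$

Note that $\|\Delta\|\le1$ and $n^{1/k}\le2$. We claim that if $a\ge\kappa$, then with high probability

$$|\hat F(Y)-F(Y)|\le\Phi/4\quad\text{for all }Y\in\mathcal X. \tag{3}$$

Suppose first that the products are exact. For fixed vectors $u,u'$ and $\zeta\in(0,1)$, the average of $(g_l^Tu)(g_l^Tu')$ is within $\zeta\|u\|\|u'\|$ of $u^Tu'$, except with probability $4e^{-c\zeta^2m}$ for an absolute constant $c>0$. This follows by polarization from the usual chi-square tail bounds [8].

Apply this with $\zeta=\kappa^2/16$, $u=\Delta^{k-1}v$ and $u'=\Delta^kv$, for each of the $N$ vectors $v=M^{-1/2}b$ with $b\in\mathcal B$. We obtain

$$|\hat F(vv^T)-F(vv^T)|\le\zeta\,v^T\Delta^{2k-2}v.$$

Every $Y\in\mathcal X$ is a nonnegative combination of these matrices $vv^T$. This is what makes the estimate valid for a matrix $Y$ chosen after the $g_l$ are drawn. Summing, and using $Y\preceq I$ and Hölder's inequality,

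$$|\hat F(Y)-F(Y)|\le\zeta\operatorname{tr}\Delta^{2k-2}\le\zeta n^{1/k}\Phi/a^2\le\Phi/8.$$

Next, each product has error at most $\xi=(2n)^{-20}$ times the norm of its argument. The errors in $y_l$ and $z_l$ are therefore at most $2k\xi\|g_l\|$. Except with probability $e^{-cm}$, the average of $\|g_l\|^2$ is at most $2n$. The errors then change $\hat F(Y)$ by at most

$$10kn\xi\le(2n)^{-12}/8\le\kappa^{2k}/8\le\Phi/8.$$

This proves (3). For large $C_0$, a union bound shows that these events hold in all iterations with probability at least $1-\delta$. Assume that they do.

Let $H=X'-X$, so that $\|H\|_{2k}\le\sqrt2$. If $a\ge\kappa$, then (3) and $\hat F(X')\le\hat F(B)$ give

$$F(H)\le F(B-X)+\Phi/2=-\Phi/2.$$

Expand $\operatorname{tr}(\Delta+\gamma H)^{2k}$, and bound the terms of degree two or more in $H$ by Hölder's inequality for Schatten norms. With $w=\sqrt2\gamma/a$ we have $2kw\le1$, and hence

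$$
\begin{aligned}
\operatorname{tr}(\Delta+\gamma H)^{2k}&\le\Phi+2k\gamma F(H)+\Phi\big((1+w)^{2k}-1-2kw\big)\\
&\le\Phi\big(1-k\gamma+8k^2\gamma^2/\kappa^2\big)=(1-2^{-17})\Phi.
\end{aligned}
$$

Initially $\Phi\le n\le2^k$, so $a$ falls below $\kappa$ within $2^{21}k$ iterations. An iteration that starts with $a<\kappa$ ends with $a\le\kappa+\sqrt2\gamma\le2\kappa$, and any other iteration decreases $a$. At the end, therefore, $\|X-B\|\le a\le2\kappa=1/32$. ∎

## 4 Solving (1)

We now alternate between refining the estimate of $L(p)$ and taking a Newton step inside a box. Algorithm 2 is stated after translating and rescaling prices, so that the initial guess is $0$ and $\beta=1$.

> **Algorithm 2: ClearMarket.**
>
> **Input:** Query access to $D$, the set $\mathcal B$, the supply $q$, and parameters $\rho,\varepsilon,\delta$.
>
> **Output:** A solution of (1).
>
> 1. Set $p=0$, $\tau=2$ and $M=4I$.
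> 2. **While** $\tau>\varepsilon^2/(10^4n\rho)$, halve $\tau$ and set $M:=\mathrm{Refine}(p,\tau,M)$.
> 3. **Repeat** $\lceil48\rho\ln(64\rho/\varepsilon^2)\rceil$ times:
>    - Query $p$, and let $g$ be $q$ minus the answer.
>    - Let $x$ minimize $\psi(x)=g^Tx+2x^TMx$ subject to $\|x\|_\infty\le1$ and $\|p+x\|_\infty\le\rho$.
>    - Set $p:=p+x$ and then $M:=\mathrm{Refine}(p,\tau,eM)$.
> 4. **Return** $p$.
>
> The failure probability $\delta$ is divided equally among the calls to Refine.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $D$ be $(\beta,\mathcal B)$-regular, let $p^0$ and $R$ be given, and put $\rho=\max\{1,\beta R\}$ and $\nu=(\varepsilon/(n\rho))^C$. Suppose that queries are $\nu$-accurate and that some $p^*$ satisfies*

$$\|p^*-p^0\|_\infty\le R,\qquad\|D(p^*)-q\|_1\le\nu.$$

*Then Algorithm 2 solves (1) with probability at least $1-\delta$, using*

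$$O\!\left(\rho\,\log^3\frac{n\rho}{\varepsilon}\,\log\frac{N\rho}{\varepsilon\delta}\right)$$

*queries.*

*Proof.* For large $C$, the accuracy condition of Lemma 2 holds throughout, and also $\nu\le\tau$ and $\nu\le\varepsilon/2$.

We check that every call to Refine receives a valid input. Let $A=L(p)+\tau I$. Initially $A\preceq M\preceq2A$, by Lemma 1. Halving $\tau$ turns this into $A\preceq M\preceq4A$. By (2), a step with $\|x\|_\infty\le1$ turns it into $A\preceq eM\preceq2e^2A\preceq16A$. Hence, with probability at least $1-\delta$, we have $A\preceq M\preceq2A$ whenever a step is computed. There are $O(\rho\log(n\rho/\varepsilon))$ calls, which gives the query bound.

Since $L$ is symmetric and positive semidefinite, there is a convex function $h$ with

$$\nabla h(p)=D(p^*)-D(p),\qquad\nabla^2h(p)=L(p),\qquad \min h=h(p^*)=0.$$

The vector $g$ is within $\ell_1$ distance $2\nu$ of $\nabla h(p)$. By (2) and Taylor's formula, for $\|x\|_\infty\le1$,

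$$\tfrac16x^TL(p)x\le h(p+x)-h(p)-\nabla h(p)^Tx\le2x^TL(p)x. \tag{4}$$

The chosen step therefore satisfies $h(p+x)\le h(p)+\psi(x)+2\nu$.

To bound $\psi(x)$, put $y=(p^*-p)/(2\rho)$, so that $\|y\|_\infty\le1$. Convexity and (4) give

$$\nabla h(p)^Ty+\tfrac16y^TL(p)y\le h(p+y)-h(p)\le-\frac{h(p)}{2\rho}.$$

The step $y/24$ is feasible, and $M\preceq2(L(p)+\tau I)$. Thus

$$\psi(x)\le\psi(y/24)\le\tfrac1{24}\left(\nabla h(p)^Ty+\tfrac16y^TL(p)y\right)+2\nu+\tau n,$$

and so

$$h(p+x)\le\left(1-\frac1{48\rho}\right)h(p)+4\nu+\tau n.$$

Initially $h(0)\le2\rho$, because $\|\nabla h\|_1\le2$. At termination, therefore,

$$h(p)\le\varepsilon^2/32+48\rho(4\nu+\tau n)\le\varepsilon^2/16.$$

Finally, let $\sigma$ be the sign vector of $\nabla h(p)$. Lemma 1 gives $0\le h(p-t\sigma)\le h(p)-t\|\nabla h(p)\|_1+t^2$ for all $t\ge0$. Optimizing over $t$ yields

$$\|\nabla h(p)\|_1\le2\sqrt{h(p)}. \tag{7}$$

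Hence $\|D(p)-q\|_1\le\varepsilon/2+\nu\le\varepsilon$. ∎

*Remark 4.* Apart from matrix arithmetic, the work between queries consists of semidefinite programs with $N$ variables and convex quadratic programs with $n$ variables.

*Remark 5.* Under the same hypotheses, $O(n\log(\rho/\varepsilon))$ queries also suffice, by the cutting plane approach of [6]. Start with $Q=[-\rho,\rho]^n$, and repeatedly cut through the center of gravity using $g$. Each cut removes at least a $1/e$ fraction of the volume [10]. After $O(n\log(1/\mu))$ cuts, some point $p'$ of $p^*+\mu(Q-p^*)$ has been removed by a query $p$. That query satisfies $h(p)\le h(p')+4\rho\nu\le4\rho(\mu+\nu)$. Take $\mu=\varepsilon^2/(1000\rho)$. By (7), the query with the smallest observed imbalance solves (1).

## 5 Applications revisited

We now verify regularity for the models of Section 2. We take $\delta$ to be constant and $R\ge1$, and we assume the accuracy required by Theorem 3.

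**Mixed logit.** Let $\mathcal B$ consist of the vectors $e_i$ and $e_i-e_j$ for $i<j$. Differentiation gives

$$L(p)=\sum_{i<j}\mathbb E[\alpha s_is_j]\,(e_i-e_j)(e_i-e_j)^T.$$

Changing prices by at most $t$ multiplies each $s_i$ by at most $e^{2t}$. Thus $\beta=4$, and $O(R\log^4(nR/\varepsilon))$ queries suffice.

If $\alpha=1$ and all utilities lie in an interval of length $U$, no hypothesis on $R$ is needed. Let $q$ be any probability vector, and put $q'=(1-\varepsilon/4)q+\varepsilon\mathbf 1/(4n)$. The function $\mathbb E\log\sum_ie^{v_i-p_i}+q'^Tp$ is coercive modulo constant vectors, so it has a minimizer $p^*$, and $D(p^*)=q'$. Since $s_i/s_j\ge e^{-U+p_j-p_i}$, the entries of $p^*$ differ by at most $U+\ln(4n/\varepsilon)$. We use this value of $R$ and solve for $q'$ to accuracy $\varepsilon/2$. For bounded $U$, the number of queries is $O(\log^5(n/\varepsilon))$.

**Bundles.** Here

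$$L(p)=\frac1{2d}\sum_{y,y'}\mathbb E[\alpha s_ys_{y'}]\,(y-y')(y-y')^T.$$

Let $\mathcal B$ be the set of differences of bundles. Then $N\le(n+1)^{2d}$ and $\beta=4d$, so $O(d^2R\log^4(ndR/\varepsilon))$ queries suffice. No substitutability assumption is used.

**Independent shocks.** Suppose that $\xi_i$ has distribution function $G_i$ and a density $\phi_i$ whose logarithm is $\lambda$-Lipschitz. With $a=v-p$ and $i\ne j$,

$$\frac{\partial D_i}{\partial p_j}=\mathbb E\int\phi_i(z-a_i)\,\phi_j(z-a_j)\prod_{l\ne i,j}G_l(z-a_l)\,dz.$$

These derivatives are symmetric and nonnegative, and they are the coefficients of $(e_i-e_j)(e_i-e_j)^T$ in $L(p)$. If prices change by at most $t$, the new integrand at $z$ is at most $e^{4\lambda t}$ times the old integrand at $z+t$, because each $G_l$ is increasing. Hence $\beta=4\lambda$.

For standard normal shocks, continue the logarithm of the density linearly outside $[-\lambda,\lambda]$, with $\lambda\ge1$, and renormalize. This changes the law of each shock by at most $e^{-\lambda^2/2}$ in total variation, and so changes $D$ by at most $2ne^{-\lambda^2/2}$ in $\ell_1$. For a suitable $\lambda=O(\sqrt{\log(nR/\varepsilon)})$, this change is absorbed by the errors allowed in Theorem 3. Mixed probit demand can therefore be inverted with $O(R\log^{9/2}(nR/\varepsilon))$ queries.

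**Territory division.** If $0\le u_i\le U$, the smoothed partition is a mixed logit system with utilities $u_i/\theta$ and prices $p/\theta$. It can be balanced with $(1+U/\theta)$ queries, up to a factor polylogarithmic in $n(1+U/\theta)/\varepsilon$. The resulting fractional assignment maximizes, at each point, net utility plus $\theta$ times entropy. Its total utility is therefore within $\theta\ln n$ of the best assignment with the same populations. Theorem 3 does not cover the sharp partition $\theta=0$.

## 6 Computational complexity

In this section all demand systems are mixed logit with $\alpha=1$, and the initial guess is $0$.

### 6.1 Dependence on the price range

**Theorem 6.** *Let $0<\nu\le1/4$. Suppose that a randomized algorithm makes at most $T$ queries, each $\nu$-accurate. Suppose that it solves (1) for $\varepsilon=1/4$, with probability at least $1/2$, whenever a clearing price lies in $[-R,R]^n$. Then*

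$$T+1\ge\frac1{800}\min\left\{n,\left\lfloor\frac R{\ln(n/\nu)}\right\rfloor\right\}.$$

*Proof.* Let $K=\ln(n/\nu)$ and $m=\lfloor R/K\rfloor$. We may assume that $m\ge1$. Draw $\ell_1,\dots,\ell_n$ independently and uniformly from $\{1,\dots,m\}$.

Half of the consumers have utilities $v_i=K\ell_i$. The other half is divided equally into $n$ groups, each of which considers only one good. Let $q$ be uniform, so that $p^*=v$ is a clearing price.

For a query $p$, let $t=\max_i(v_i-p_i)$, and call $i$ *visible* if $v_i-p_i>t-K$. The oracle answers as though the first half of the population considered only visible goods. Its error is at most $ne^{-K}=\nu$.

We simulate this oracle by tests of the form "is $\ell_i=\ell$?". Scan the pairs $(i,\ell)$ in decreasing order of $K\ell-p_i$. Test each pair, unless it has been tested before or $\ell_i$ has already been found. The first true pair determines $t$. Continue through the pairs whose values exceed $t-K$, of which at most $n$ remain.

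Given the past, each test succeeds with probability at least $1/m$. A query thus costs at most $m+n$ tests in expectation. We treat the output as one more query, so the expected total is at most $(T+1)(m+n)$.

If the output is correct, the choices of the first half of the population are within total variation distance $1/4$ of uniform. Invisible goods receive at most $\nu\le1/4$ of those choices. Hence at least $n/2$ goods are visible, and their levels have been found.

The levels of a good are tested from the top down, so finding $\ell_i$ takes $m+1-\ell_i$ tests. By Markov's inequality, with probability at least $9/10$ there are at most $n/4$ goods for which this number is at most $m/40$. So with probability at least $2/5$, the simulation makes at least $nm/160$ tests. It follows that $(T+1)(m+n)\ge nm/400$, which proves the theorem. ∎

Every market share in this example is at least $1/(2n)$ at all prices. The bound is therefore not an effect of shares that are too small to observe.

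### 6.2 Deterministic algorithms

We will hide a long chain of consumer types from the algorithm. A *layering* is a list of nonnegative vectors $a_1,\dots,a_r$ with

$$\sum_ka_k=\mathbf 1,\qquad|a_k|\ge\frac n{4r}.$$

Put $a_0=a_{r+1}=0$, and let $c_k=a_k+a_{k+1}$ for $k=0,\dots,r$. Consumers of type $k$ make up a fraction $|c_k|/(2n)$ of the population and have utilities $\log c_{ki}$. Writing $x_i=e^{-p_i}$, we obtain

$$D_i(p)=\frac{x_i\bar\eta_i}n,\qquad\text{where}\quad\eta_k=\frac{|c_k|}{c_k^Tx},\quad\bar\eta_i=\frac12\sum_kc_{ki}\eta_k. \tag{8}$$

Each $\bar\eta_i$ is a convex combination of the $\eta_k$, and $D(0)=\mathbf 1/n$.

**Lemma 7.** *If $\sigma=\|D(p)-\mathbf 1/n\|_1<1/(32r)$, then $\max_k\eta_k\le e^{32\sigma r^2}\min_k\eta_k$.*

*Proof.* Let $S$ be a nonempty proper set of types. Suppose that $\eta_k\ge(1+\gamma)\eta_l$ for all $k\in S$ and $l\notin S$, where $0\le\gamma\le1$. Put

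$$\omega_i=\frac12\sum_{k\in S}c_{ki},\qquad\omega_i'=\frac1{2\bar\eta_i}\sum_{k\in S}c_{ki}\eta_k.$$

Both $\sum_iD_i\omega_i'$ and $\sum_i\omega_i/n$ equal the total population of the types in $S$. Moreover,

$$\omega_i'\ge\frac{(1+\gamma)\omega_i}{1+\gamma\omega_i}\ge\omega_i+\frac\gamma2\omega_i(1-\omega_i).$$

It follows that

$$\frac\gamma2\sum_iD_i\omega_i(1-\omega_i)\le\sum_i\left(\frac1n-D_i\right)\omega_i\le\frac\sigma2.$$

For some $k$, exactly one of the types $k-1$ and $k$ lies in $S$. Both $\omega_i$ and $1-\omega_i$ are then at least $a_{ki}/2$, so their product is at least $a_{ki}/4$. Also $a_k^TD\ge1/(4r)-\sigma/2\ge1/(8r)$. Hence $\gamma\le32\sigma r<1$.

When the $\eta_k$ are sorted, each of the $r$ consecutive ratios is therefore at most $1+32\sigma r$. ∎

**Theorem 8.** *Suppose that a deterministic algorithm solves (1) with at most $T$ exact queries whenever a clearing price lies in $[-1,1]^n$. Then*

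$$T+3>\frac1{40}\min\{n^{1/4},\varepsilon^{-1/2}\}.$$

*Proof.* Suppose not, and set

$$r=T+3,\qquad s=\left\lfloor\frac n{2r}\right\rfloor,\qquad\theta=\frac1{200r^2}.$$

Then $\varepsilon\le\theta/8$ and $r^2/n<\theta/4$. Let $a_1$ be the indicator vector of the first $s$ goods, and announce the supply

$$q=(1-\theta)\mathbf 1/n+\theta a_1/s.$$

*Every layering that begins with $a_1$ is a valid instance.* Replace $\theta$ by any $\theta'\in[0,\theta]$ in the definition of $q$. By (8), a clearing price satisfies $x_i=nq_i/\bar\eta_i$. Lemma 7 with $\sigma\le2\theta$ then shows that its entries differ by at most

$$64\theta r^2+\ln(1+8\theta r)<1.$$

Normalize prices so that $p_1=0$. The set of $\theta'$ that admit a clearing price contains $0$, and it is closed by the bound just proved. It is also relatively open, by the inverse function theorem, since $L(p)$ is the Laplacian of a connected graph. A clearing price in $[-1,1]^n$ therefore exists for $\theta'=\theta$.

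*The layers are chosen as the queries arrive.* We may assume that the algorithm makes exactly $T$ queries, and we treat its output as query $T+1=r-2$. Let $x^t$ be the vector $e^{-p}$ at query $t$, and put $u_t=\mathbf 1-a_1-\dots-a_t$. On receiving query $t$, choose $a_{t+1}$ to be a vertex of the polytope

$$\left\{a:\ 0\le a\le u_t,\quad|a|=s,\quad\frac{a^Tx^j}s=\frac{u_t^Tx^j}{|u_t|}\ \text{ for }j=1,\dots,t\right\}.$$

This polytope is nonempty, because it contains $su_t/|u_t|$. After the last query, put $a_r=u_{r-1}$, so that $|a_r|\ge n/2$.

By induction, every layer $a_k$ with $k>t$ has the same average of $x^t$ as $u_t$ does. At query $t$, all types $k>t$ therefore have $\eta_k=|u_t|/u_t^Tx^t$. Since

$$\sum_{k>t}c_k=2u_t-a_{t+1},$$

the demand (8) at query $t$ is determined by $a_1,\dots,a_{t+1}$. We can thus answer each query exactly, and consistently with the final instance.

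Call a good *split* if it has positive weight in more than one layer. A vertex of the polytope above has at most $t+1$ coordinates strictly between their bounds. Every split good is such a coordinate in the first layer that contains it. Hence there are at most $r^2$ split goods, and none belongs to the first layer.

*The output does not clear the market.* Suppose that it solves (1), and evaluate (8) there. The last two types have the common value $\eta_*=|a_r|/a_r^Tx$. Therefore

$$\sum_ia_{ri}D_i\frac{\eta_*}{\bar\eta_i}=\frac{|a_r|}n,\qquad\text{whereas}\qquad a_r^Tq=(1-\theta)\frac{|a_r|}n.$$

An unsplit good in the last layer has $\bar\eta_i=\eta_*$. For every good, Lemma 7 with $\sigma\le3\theta$ gives $\eta_*/\bar\eta_i\le2$. Subtracting the two equations, we find

$$\frac\theta2\le a_r^T(D-q)+\sum_{i\text{ split}}D_i\le2\varepsilon+\frac{r^2}n<\frac\theta2,$$

which is a contradiction. ∎

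*Remark 9.* Theorem 8 applies to any deterministic method that sees only aggregate demand. This includes tâtonnement, the contraction mapping of [4] and its deterministic accelerations, and cutting plane methods. It does not apply to methods that are given the Jacobian or individual choice data. We do not know the exact deterministic complexity: for $R=1$ and $\varepsilon=n^{-1/2}$, our results place it between $\Omega(n^{1/4})$ and $O(n\log n)$.
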